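# Particle and cell approximations in generic non-identifiable filtering: a Poisson limit and sharp mesh conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the grid approximations of Campillo, Cérou, Le Gland and Rakotozafy for filtering with a noise-free state equation, when the measurements determine only $q<m$ functions of the initial state in $\mathbb R^m$. The number of observations is fixed, the prior has a continuous positive density on a cube, the mesh is $H=1/n$, and the noise variance is $r$. We prove that the grid points near the set of indistinguishable states converge to a Poisson process. This holds, in the sense of prevalence, for almost every small smooth deformation of the grid. It also holds on the undeformed grid for almost every smooth sensor, if there are fewer scalar measurements than state variables and the flow satisfies an aperiodicity condition. In both cases the particle approximation converges if and only if $r^{q/2}/H^m\to\infty$, and we identify its random limits below this threshold. In the second case, with a scalar sensor and $r\to0$, the cell approximation converges if and only if $H^2/r\to0$. The same method proves Sinai's conjectured Poisson law for lattice points in thin annuli, for almost every smooth star-shaped curve.

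**Key-words:** Nonlinear filtering, non-identifiability, particle approximation, cell approximation, Poisson process, lattice points, prevalence.

## 1 Introduction

The subject of this paper is the model

$$\dot X_t=b(X_t),\qquad z_l=h(X_{t_l})+\sqrt r\,v_l,\quad l=1,\dots,k,\tag{1}$$

with state in $\mathbb R^m$, measurements in $\mathbb R^d$, and independent standard Gaussian vectors $v_l$. Since the state equation carries no noise, filtering amounts to computing the conditional distribution $\mu_0^k$ of $X_0$ given $z=(z_1,\dots,z_k)$.

We keep $k$ fixed and suppose that $X_0$ has a continuous positive density on a cube. The model is not identifiable: noise-free measurements determine only $q<m$ functions of $X_0$ (Hypothesis 2.1). As $r\to0$, the distribution $\mu_0^k$ therefore spreads over the $(m-q)$-dimensional set $M(X_0)$ of indistinguishable states.

Campillo–Cérou–Le Gland–Rakotozafy [4] use a grid of mesh $H$, with $N=H^{-m}$ cells, in two ways. Their *particle approximation* evaluates the likelihood at one point of each cell, and they bound its error by a multiple of $H^2(1+1/r)$. They observe that, if $r\to0$ with $H$ fixed, it selects a grid point that happens to lie very near $M(X_0)$, possibly far from $X_0$. Their remedy is the *cell approximation*, which maximizes the likelihood of each measurement over each cell.

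This leaves three questions. How fine must the grid be? What does the particle estimator do on a coarser grid? Do the cells give the right distribution along $M(X_0)$? We answer them for generic smooth models. Throughout, "almost every" smooth function is meant in the sense of prevalence, recalled in Section 2.

Section 3 contains the main result, Theorem 3.2. It states that the grid points within distance of order $N^{-1/q}$ of $M(X_0)$ converge to a Poisson process, although the grid and the model are deterministic. It covers two situations:

- almost every sensor $h$, when $q=kd<m$ and almost every trajectory visits $k$ distinct points at the observation times;
- any model satisfying Hypothesis 2.1, for almost every small smooth deformation of the grid.

Section 4 treats the particle approximation in these two situations.

(i) It converges if and only if $Nr^{q/2}\to\infty$. The bound of [4] requires $Nr^{m/2}\to\infty$.

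(ii) If $Nr^{q/2}$ has a finite limit, it converges in law to an explicit random atomic measure. The maximum likelihood estimator on the grid becomes a random draw from the coarea measure of $M(X_0)$. For a uniform prior, this is an independent sample from the limiting posterior.

Section 5 treats the cell approximation, for almost every scalar sensor in the first situation, as $r\to0$.

(i) Its limits are carried by $M(X_0)$, but they contain an explicit extra weight.

(ii) It converges to the true posterior if and only if $H^2/r\to0$. Thus, in the whole range $r^{1/2}\ll H\ll r^{q/2m}$, the particles converge and the cells do not.

For independent random particles, the cost $r^{-q/2}$ is familiar from importance sampling, see Agapiou et al. [1] and Chatterjee–Diaconis [5]. Methods that adapt the particles to the data are studied in Schillings–Sprungk–Wacker [15] and Zhumekenov et al. [17].

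For a fixed grid, the difficulty is a lattice point problem at a scale far below the mesh. When $k=d=1$ and $b=0$, it is the question of Berry–Tabor [3]: do the Bohr–Sommerfeld levels of a generic integrable Hamiltonian have Poisson statistics? Sinai [16], Major [8] and Minami [12] proved a Poisson law for lattice points near random curves, but their curves are not twice differentiable, see Marklof [9]. For ellipses, Sarnak [13] and Eskin–Margulis–Mozes [6] obtained the pair correlation. Corollary 3.8 gives the full Poisson law for almost every $C^\infty$ star-shaped curve, which to our knowledge is new.

The proof avoids high moments. We isolate a very small component of the model, at spatial scale $(\log n)^{-2}$, and condition on the rest. Distant grid points then become independent, so estimates for one and two points suffice. This scheme resembles that of Minami [11] for the Anderson model. A concentration inequality then gives convergence for almost every individual model, along all $n$. The idea of fixing the dynamics and taking a prevalent sensor comes from Sauer–Yorke–Casdagli [14].

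We do not exhibit an explicit model with the Poisson property, and we do not treat real-analytic genericity or the limit $k\to\infty$.

## 2 Problem setting

### 2.1 Model and a posteriori distribution

Let $K=[0,1]^m$. The initial state $X_0$ is independent of $v=(v_1,\dots,v_k)$. Its law $\mu_0$ has a density $p_0$ which is continuous and positive on $K$, and zero outside. The functions $b$ and $h$ are $C^\infty$, and $b$ has a complete flow. Write $\Phi_l$ for the flow from time $0$ to time $t_l$, so that

$$z=F(X_0)+\sqrt r\,v,\qquad F=(F_1,\dots,F_k),\quad F_l=h\circ\Phi_l .$$

We work with distributions of $X_0$, and compare them in the Wasserstein distance $d_W$ of order one. All results pass to $X_{t_k}$ through the diffeomorphism $\Phi_k$.

**Hypothesis 2.1 (Non-identifiable model)** *On $K$ we have $F=G\circ S$, where $1\le q<m$ and:*

- *$S:\mathbb R^m\to\mathbb R^q$ is smooth, and $DS$ has rank $q$ almost everywhere on $K$;*
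- *$G:\mathbb R^q\to\mathbb R^{kd}$ is smooth and Lipschitz, and it is an injective immersion on $S(K)$.*

Then $M(x)=K\cap S^{-1}(S(x))$, and $G$ is bi-Lipschitz on $S(K)$. An example is a planar target with constant velocity, observed in bearing from a fixed point at $k\ge3$ times. On a small box where the bearing rate does not vanish, the hypothesis holds with $m=4$ and $q=3$.

The *coarea measure* $\sigma_s$ is the Hausdorff measure of dimension $m-q$ on $\{x\in K: S(x)=s,\ \operatorname{rank}DS(x)=q\}$, divided by $\det(DS\,DS^*)^{1/2}$. It has no atoms, and

$$\int\sigma_s(\varphi)\,w(s)\,ds=\int_K\varphi(x)\,w(S(x))\,dx.\tag{2}$$

Hence $S(X_0)$ has density $w_0(s)=\sigma_s(p_0)$. The law of $X_0$ given $S(X_0)=s$ is $\pi_s=p_0\,\sigma_s/w_0(s)$.

**Proposition 2.2 (Small noise limit)** *Under Hypothesis 2.1, $d_W(\mu_0^k,\pi_{S(X_0)})\to0$ in probability as $r\to0$.*

**Proof** Let $s=S(X_0)$ and $\varphi\in C(K)$. Then $\mu_0^k(\varphi)=E[\pi_s(\varphi)\mid z]$. For bounded continuous $g$,

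$$\|\pi_s(\varphi)-\mu_0^k(\varphi)\|_{L^2}\le\|\pi_s(\varphi)-g(z)\|_{L^2}\longrightarrow\|\pi_s(\varphi)-g(G(s))\|_{L^2}.$$

The limit can be made arbitrarily small, because $G$ is a homeomorphism of $S(K)$ onto its image. □

### 2.2 Grids

For an integer $n$, set

$$H=1/n,\qquad N=n^m,\qquad \varepsilon=N^{-1/q},\qquad B^i=H\,(i+[0,1)^m),\quad i\in\mathbb Z^m.$$

Since $q<m$, we have $\varepsilon=o(H)$. Let $I$ be the set of the $N$ indices with $B^i\subset K$.

**Definition 2.3 (Grid)** *A grid is a choice, for every $n$, of points $x^i\in B^i$ such that $|x^i-x^{i'}|\ge c_0H$ for $i\ne i'$, with $c_0>0$ independent of $n$.*

The points $Hi$ form a grid, and so do the centres of the cells. The barycentres of the cells under $\mu_0$, used in [4], form a grid when completed by centres outside $K$.

We also fix a smooth, even, compactly supported probability density $\kappa$ on $\mathbb R^q$, and write $\kappa_\beta=\beta^{-q}\kappa(\cdot/\beta)$.

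### 2.3 Almost every smooth function

We give $C^\infty(\mathbb R^m,\mathbb R^e)$ the topology of locally uniform convergence of all derivatives.

**Definition 2.4 (Prevalence, Hunt–Sauer–Yorke [7])** *A property holds for almost every $u$ in an open subset of $C^\infty(\mathbb R^m,\mathbb R^e)$ if the exceptions lie in a Borel set $\mathcal E$ with the following property. For some random function $U$ with compactly supported law, $P(u_0+U\in\mathcal E)=0$ for every $u_0$.*

In finite dimension this is the usual Lebesgue notion.

We always use the same $U$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]^m$, and supported in $[-2,2]^m$. With $\rho_j=2^{-j}$ and $\eta_j=2^{-j^2}$, set

$$U=\sum_{j\ge1}U_j,\qquad U_j(y)=\eta_j\sum_{\alpha\in\mathbb Z^m}(\chi P_{j,\alpha})(y/\rho_j-\alpha).\tag{3}$$

The $P_{j,\alpha}$ are $\mathbb R^e$-valued polynomials of degree at most $2$. All their coefficients are independent, with a common smooth density supported in $[-\frac12,\frac12]$. The derivatives of order $\nu$ of $U_j$ are bounded by $C_\nu\eta_j\rho_j^{-\nu}$. So the series converges in $C^\infty$, and its law has compact support.

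**Lemma 2.5** *(i) The 2-jets of $u_0+U$ at finitely many distinct points have a joint density.*

*(ii) Suppose that $0<|y'-y|\le A\rho_j$. The linear map from the coefficients of $U_j$ to*

$$\eta_j^{-1}\Big(U_j(y),\ \frac{\rho_j}{|y'-y|}\big(U_j(y')-U_j(y)\big)\Big)$$

*involves a bounded number of coefficients. It is bounded and has a bounded right inverse, with bounds independent of $j,y,y'$.*

**Proof** (i) For large $j$, each of the points has a cutoff $\chi(\cdot/\rho_j-\alpha)$ which equals $1$ near it and $0$ near the other points. Condition on all the polynomials except those attached to these cutoffs.

(ii) By scaling and treating components separately, take $\rho_j=\eta_j=1$ and $e=1$. Boundedness is clear. Let $\alpha,\alpha'$ be lattice points nearest to $y,y'$. The function $\chi(x-\alpha)$ is sent to $(1,O(1))$. The function $\chi(x-\alpha')\langle x-y,\,y'-y\rangle/|y'-y|$ is sent to $(0,1)$. Both have bounded coefficients. □

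## 3 Grid points near the indistinguishable set

### 3.1 Poisson limit

For $s\in\mathbb R^q$, define the point measure

$$\mathcal N_{n,s}=\sum_{i\in I}\delta_{(x^i,\ (S(x^i)-s)/\varepsilon)}\qquad\text{on }K\times\mathbb R^q.\tag{4}$$

**Definition 3.1 (Poisson property)** *The map $S$ has the Poisson property for the grid if, for all $w\in L^1(\mathbb R^q)$ and all nonnegative $f\in C_c(K\times\mathbb R^q)$,*

$$\lim_{n\to\infty}\int w(s)\,e^{-\mathcal N_{n,s}(f)}ds=\int w(s)\exp\Big\{-\iint\big(1-e^{-f(x,t)}\big)\,\sigma_s(dx)\,dt\Big\}ds.\tag{5}$$

By the Laplace functional criterion, this means the following. If $s$ is random with any fixed density, then $(s,\mathcal N_{n,s})$ converges in law to $(s,\Pi)$, where $\Pi$ given $s$ is a Poisson process with intensity $\sigma_s(dx)\,dt$. The property fails for $S(x)=x_1$ and $x^i=Hi$, so some exceptions are unavoidable.

To deform the grid, put $\varpi(x)=\prod_a x_a(1-x_a)$ and $\psi_u(x)=x+\varpi(x)u(x)$. Let $\mathcal V$ be the open set of $u\in C^\infty(\mathbb R^m,\mathbb R^m)$ with $\sup_K\|D(\varpi u)\|<1$. For $u\in\mathcal V$, the map $\psi_u$ is a diffeomorphism of $K$. Using the points $\psi_u(x^i)$ and the cells $\psi_u(B^i)$ amounts to replacing $S$ by $S\circ\psi_u$, and $p_0$ by $(p_0\circ\psi_u)\,|\det D\psi_u|$. This preserves all our assumptions.

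**Theorem 3.2** *Fix a grid.*

*(a) Suppose that $kd<m$, and that $\Phi_1(x),\dots,\Phi_k(x)$ are distinct for Lebesgue almost every $x\in K$. Then, for almost every $h\in C^\infty(\mathbb R^m,\mathbb R^d)$, Hypothesis 2.1 holds with $S=F$, $G=\mathrm{id}$, $q=kd$, and $S$ has the Poisson property.*

*(b) Suppose that Hypothesis 2.1 holds. Then $S\circ\psi_u$ has the Poisson property for almost every $u\in\mathcal V$.*

We begin with a continuity remark. Since $N\varepsilon^q=1$,

$$\int\mathcal N_{n,s}(f)\,ds=\frac1N\sum_i\int f(x^i,t)\,dt.\tag{6}$$

For bounded $w$, replacing $f$ by $f'$ therefore changes either integral in (5) by at most $\|w\|_\infty\|f-f'\|_{L^1}+o(1)$.

Both parts of the theorem follow from one statement. Let $\Omega\subset\mathbb R^m$ be open. Let $\phi_1,\dots,\phi_k:\Omega\to\mathbb R^m$ and $\mathcal F:\Omega\times(\mathbb R^e)^k\to\mathbb R^q$ be smooth, with $q<m$. For $u\in C^\infty(\mathbb R^m,\mathbb R^e)$, put

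$$S_u(x)=\mathcal F\big(x,u(\phi_1(x)),\dots,u(\phi_k(x))\big).\tag{7}$$

Let $M_l(x)$ be the partial differential of $\mathcal F$ with respect to the argument $u(\phi_l(x))$, evaluated at the point in (7). Call a compact set $L\subset\Omega$ *regular* for $u$ if:

- (R1) $DS_u(x)$ and $(M_1(x),\dots,M_k(x))$ are onto for $x\in L$;
- (R2) each map $(\phi_l,S_u)$ is an injective immersion on $L$;
- (R3) if $x,x'\in L$ and $S_u(x)=S_u(x')$, then $\phi_l(x)\ne\phi_{l'}(x')$ for $l\ne l'$.

Define $\mathcal N_{n,s}$ and $\sigma_s=\sigma_s^u$ as before, with $S_u$ in place of $S$ and $\Omega$ in place of $K$.

**Proposition 3.3** *For almost every $u$, the limit (5) holds for all $w\in L^1(\mathbb R^q)$ and all nonnegative $f\in C_c(\Omega\times\mathbb R^q)$ whose support projects onto a set regular for $u$.*

### 3.2 Estimates at one scale

**Localization.** Suppose that a compact set is regular for $u_*$. By compactness, it lies in the interior of a finite union $L'\subset\Omega$ of closed rational cubes which is uniformly regular for all $u$ in a neighbourhood $\mathcal U$ of $u_*$. By this we mean three things. The functions $u\in\mathcal U$ are bounded in $C^2$ on a ball containing all the $\phi_l(L')$. The maps in (R1) have bounded right inverses on $L'$. Finally, for $x,x'\in L'$ and $l\neq l'$,

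$$\begin{aligned}|\phi_l(x)-\phi_l(x')|+|S_u(x)-S_u(x')|&\ge |x-x'|/C,\\ |\phi_l(x)-\phi_{l'}(x')|+|S_u(x)-S_u(x')|&\ge 1/C.\end{aligned}\tag{8}$$

The first inequality is required for every $l$, also when $k=1$.

We take $\mathcal U$ from a countable base, so there are countably many pairs $(L',\mathcal U)$. By the continuity remark, it is enough to treat countably many $w\in C_c$ and nonnegative $f\in C^1_c(\operatorname{int}L'\times\mathbb R^q)$.

Fix all these objects. Let $L$ be the projection of the support of $f$, and let $T$ bound $|t|$ on that support. Put

$$g=1-e^{-f},\qquad \bar g(x)=\int g(x,t)\,dt.$$

By the implicit function theorem, $\sigma^u_s(\bar g)$ is continuous in $(u,s)\in\mathcal U\times\mathbb R^q$. Both integrals in (5) are thus continuous in $u\in\mathcal U$, and the exceptional set is Borel. It remains to show that, for $u=u_0+U$, the limit (5) holds almost surely on the event $\{u\in\mathcal U\}$.

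Below, $n$ is large, and the constants do not depend on $n$, $s$ or $u\in\mathcal U$. For $\ell\ge c_0H$ and $\beta\ge0$,

$$\#\{i:\ x^i\in L,\ |x^i-x|\le\ell,\ |S_u(x^i)-s|\le\beta\}\le CN\,\ell^{m-q}(\beta+H)^q.\tag{9}$$

Indeed, the cells of these points lie in a ball of radius $C\ell$, and in the set where $|S_u-s|\le\beta+CH$. By the implicit function theorem, their total volume is at most $C\ell^{m-q}(\beta+H)^q$.

**Choice of the scale.** Let $j=\lceil2\log_2\log n\rceil$, and write $\rho=\rho_j$, $\eta=\eta_j$, $\theta=\eta/\rho$. Then

$$\rho\le(\log n)^{-2},\qquad\theta\to0,\qquad \eta=n^{-o(1)},\qquad \theta=n^{-o(1)}.\tag{10}$$

In particular $\varepsilon\ll H\ll\eta\ll\rho$.

We condition on $\tilde u=u-U_j$, and write $\tilde P,\tilde E$ for the conditional probability and expectation. Let $\zeta$ denote the coefficients of $U_j$. Put $u^\zeta=\tilde u+U_j(\zeta)$ and $S_\zeta=S_{u^\zeta}$, so that $S_0$ corresponds to $\zeta=0$.

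As $n\to\infty$, we have $u^\zeta\to u$ uniformly over all $\zeta$ with entries in $[-1,1]$. If $u\in\mathcal U$, all these $u^\zeta$ therefore lie in $\mathcal U$ for large $n$. This last condition depends only on $\tilde u$, and we assume it in Lemmas 3.4 and 3.5. On $L'$ we have

$$|S_\zeta-S_0|\le C\eta,\qquad |D(S_\zeta-S_0)|\le C\theta.\tag{11}$$

**Lemma 3.4 (One and two points)** *Let $A_i=\{|S_\zeta(x^i)-s|\le T\varepsilon\}$.*

*(i) For $x\in L$, the variable $S_\zeta(x)$ has a density under $\tilde P$, bounded by $C\eta^{-q}$ and with Lipschitz constant at most $C\eta^{-q-1}$. In particular, for $x^i\in L$,*

$$\tilde P(A_i)\le \frac{C}{N\eta^q}.\tag{12}$$

*(ii) Fix $C_2$. If $x^i,x^{i'}\in L$ are distinct and $\ell=|x^i-x^{i'}|\le C_2\rho$, then*

$$\tilde P(A_i\cap A_{i'})\le\frac{C}{N\eta^q}\cdot\frac1{N(\theta\ell)^q}\ \mathbf 1\big\{|S_0(x^i)-S_0(x^{i'})|\le C\theta\ell+H\big\}.\tag{13}$$

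**Proof** We use an elementary fact. Let $\Theta$ be a function of a bounded number of the coefficients. Suppose that, for coefficients in $[-1,1]$, its first and second derivatives are bounded and its differential has a bounded right inverse. Then $\Theta(\zeta)$ has a bounded Lipschitz density, with constants depending only on these bounds. Indeed, on cubes of a fixed small size, $\Theta$ and some of the coordinates form a $C^2$ chart. A partition of unity and a change of variables give the claim.

(i) Let $E_l(x)$ be the linear map $\zeta\mapsto\eta^{-1}U_j(\phi_l(x))$. The differential of $\zeta\mapsto S_\zeta(x)/\eta$ is $\sum_lM_l(x)E_l(x)$, and its second derivatives are $O(\eta)$.

By (8) with $x'=x$, the points $\phi_l(x)$ are at least $1/C$ apart. So the maps $E_l(x)$ use disjoint sets of coefficients. Lemma 2.5 (ii) and (R1) then give a bounded right inverse, and the elementary fact applies.

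(ii) Write $x=x^i$ and $x'=x^{i'}$. We may suppose that $A_i\cap A_{i'}$ occurs for some $\zeta$. For that $\zeta$,

$$|S_\zeta(x)-S_\zeta(x')|\le2T\varepsilon=o(H).$$

By (11), the indicator in (13) equals $1$. By (8) and $\ell\ge c_0H$, we have $\ell/C\le|\phi_l(x)-\phi_l(x')|\le C\ell$ for every $l$.

Consider

$$\Theta(\zeta)=\Big(\frac{S_\zeta(x)}\eta,\ \frac{S_\zeta(x')-S_\zeta(x)}{\theta\ell}\Big).$$

Since $|M_l(x')-M_l(x)|\le C\ell$, its differential is

$$\Big(\sum_lM_l(x)E_l(x),\ \sum_lM_l(x)\,\frac\rho\ell\big(E_l(x')-E_l(x)\big)\Big)+O(\rho).$$

Since $|E_l(x')-E_l(x)|\le C\ell/\rho$, this differential is bounded and the second derivatives of $\Theta$ are $O(\eta)$. Different values of $l$ again use disjoint sets of coefficients. By Lemma 2.5 (ii) and (R1), the differential has a bounded right inverse.

Hence $\Theta(\zeta)$ has a bounded density. On $A_i\cap A_{i'}$, it lies in a product of two balls of radii $T\varepsilon/\eta$ and $2T\varepsilon/(\theta\ell)$. This gives (13). □

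**Lemma 3.5 (Conditional Poisson approximation)** *Let $\lambda_n(s)=\tilde E\,\mathcal N_{n,s}(g)$. Then*

$$\big|\tilde E\,e^{-\mathcal N_{n,s}(f)}-e^{-\lambda_n(s)}\big|\le C\big(\rho^{m-q}+H^{m-q}\theta^{-m}\big),$$

*and the right side tends to zero.*

**Proof** We use the following case of Arratia–Goldstein–Gordon [2, Theorem 1]. Let $J_i$ be finitely many Bernoulli variables, and let $\sim$ be a symmetric reflexive relation. Suppose that each $J_i$ is independent of the family $\{J_{i'}:i'\not\sim i\}$. Then

$$\Big|P\Big(\sum J_i=0\Big)-e^{-\sum EJ_i}\Big|\le b_1+b_2,\qquad b_1=\sum_{i\sim i'}EJ_i\,EJ_{i'},\quad b_2=\sum_{i\sim i',\,i\ne i'}E[J_iJ_{i'}].$$

By (11), only the indices in

$$\mathcal I=\{i:\ x^i\in L,\ |S_0(x^i)-s|\le C_1\eta\}$$

can contribute to $\mathcal N_{n,s}(f)$. By (9), $\#\mathcal I\le CN\eta^q$.

For $i\in\mathcal I$, use an additional independent uniform variable to set $J_i=1$ with probability $g(x^i,(S_\zeta(x^i)-s)/\varepsilon)$. Then

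$$J_i\le\mathbf 1_{A_i},\qquad \sum\tilde EJ_i=\lambda_n(s),\qquad \tilde P\Big(\sum J_i=0\Big)=\tilde E\,e^{-\mathcal N_{n,s}(f)}.$$

Suppose that $J_i$ and $J_{i'}$ involve a common coefficient. Then $|\phi_l(x^i)-\phi_{l'}(x^{i'})|\le4\sqrt m\,\rho$ for some $l,l'$. Also $|S_0(x^i)-S_0(x^{i'})|\le2C_1\eta$. So (8) forces $l=l'$ and $|x^i-x^{i'}|\le C_2\rho$. We define $i\sim i'$ by this last inequality.

By (9) and (12), $b_1\le C\rho^{m-q}$. For $b_2$, group the points $x^{i'}$ by the dyadic size $\ell$ of their distance to $x^i$, with $c_0H\le\ell\le C\rho$. By (9) and (13),

$$b_2\le C\sum_\ell\frac{N\ell^{m-q}(\theta\ell+H)^q}{N(\theta\ell)^q}=C\sum_\ell\ell^{m-q}\Big(1+\frac H{\theta\ell}\Big)^q .$$

The terms with $\ell\ge H/\theta$ sum to $O(\rho^{m-q})$. The others sum to $O\big((H/\theta)^{m-q}\theta^{-q}\big)$. Both bounds tend to zero, by (10) and $q<m$. □

**Lemma 3.6 (Intensity)** *If $u\in\mathcal U$, then $\lambda_n(s)\to\sigma_s^u(\bar g)$ for every $s$.*

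**Proof** If $p_i$ is the density of $S_\zeta(x^i)$, then

$$\lambda_n(s)=\frac1N\sum_i\int g(x^i,t)\,p_i(s+\varepsilon t)\,dt.$$

Near a given $s$, at most $CN\eta^q$ terms are nonzero. By Lemma 3.4 (i), $\lambda_n$ has Lipschitz constant at most $C/\eta$. With $\beta=\sqrt{H\eta}$, we obtain $\lambda_n=\lambda_n*\kappa_\beta+O(\beta/\eta)$.

A change of variable gives

$$(\lambda_n*\kappa_\beta)(s)=\tilde E\ \frac1N\sum_i\int g(x^i,t)\,\kappa_\beta\big(s-S_\zeta(x^i)+\varepsilon t\big)\,dt .$$

Drop $\varepsilon t$, and replace $x^i$ by a variable point of $B^i$. This changes the integrand by $O(H\beta^{-q-1})$. By (9), only cells of total volume $O(\beta^q)$ are affected. By the coarea formula,

$$\lambda_n(s)=\tilde E\int\kappa_\beta(s-s')\,\sigma^{u^\zeta}_{s'}(\bar g)\,ds'+O\big(\sqrt{H/\eta}\,\big).$$

Now $\beta\to0$, and $u^\zeta\to u$ uniformly in $\zeta$. The joint continuity of $\sigma_s^u(\bar g)$ completes the proof. □

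**Lemma 3.7 (Concentration)** *Let $Q_n=\int w(s)e^{-\mathcal N_{n,s}(f)}ds$. Then $Q_n-\tilde EQ_n\to0$ almost surely.*

**Proof** Given $\tilde u$, the variable $Q_n$ is a function of finitely many independent polynomials $P_{j,\alpha}$. Let $n_\alpha$ count the points $x^i\in L$ for which some $\phi_l(x^i)$ lies in the support of $\chi(\cdot/\rho-\alpha)$.

Changing $P_{j,\alpha}$ moves only these points of $\mathcal N_{n,s}$. As in (6), each moved point changes $Q_n$ by at most $C/N$. So the total change is at most $c_\alpha=Cn_\alpha/N$.

The supports have bounded overlap, hence $\sum_\alpha c_\alpha\le C$. By (R2) and $q<m$, the differential $D\phi_l$ does not vanish on $L'$. The preimage in $L'$ of a ball of radius $C\rho$ thus has volume $O(\rho)$, which gives $c_\alpha\le C\rho$. Therefore $\sum c_\alpha^2\le C\rho$.

The bounded differences inequality of McDiarmid [10] now gives

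$$\tilde P\big(|Q_n-\tilde EQ_n|>a\big)\le2\exp\Big(-\frac{2a^2}{\sum c_\alpha^2}\Big)\le2\exp\big(-a^2(\log n)^2/C\big).$$

This is summable in $n$ for every $a>0$, and the Borel–Cantelli lemma applies. □

**Proof of Proposition 3.3** On $\{u\in\mathcal U\}$, Lemmas 3.5 and 3.6 and dominated convergence show that $\tilde EQ_n$ tends to the right side of (5). By Lemma 3.7, so does $Q_n$, almost surely. □

**Proof of Theorem 3.2** In each case we find an open set of full measure in $\Omega=(0,1)^m$ whose compact subsets are regular. Proposition 3.3 gives (5) for $f$ supported over this set. The continuity remark extends it to all $f$.

(a) Take $u=h$, $\phi_l=\Phi_l$ and $\mathcal F(x,y_1,\dots,y_k)=(y_1,\dots,y_k)$. Let $\Omega_h$ be the set of $x\in\Omega$ at which $DF(x)$ is onto and $F_1(x),\dots,F_k(x)$ are distinct.

If the points $\Phi_l(x)$ are distinct, Lemma 2.5 (i) shows that $(F(x),DF(x))$ has a density when $h=u_0+U$. So $x\in\Omega_h$ almost surely. By Fubini's theorem, $\Omega_h$ has full measure for almost every $h$.

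On compact subsets of $\Omega_h$, conditions (R1) and (R2) are clear. If $F(x)=F(x')$ and $\Phi_l(x)=\Phi_{l'}(x')$, then $F_l(x)=F_{l'}(x')=F_{l'}(x)$, so $l=l'$. This is (R3).

(b) Use (7) with a single map $\phi_1=\mathrm{id}$, and $\mathcal F(x,y)=S(x+\varpi(x)y)$. For $u\in\mathcal V$, the points $x\in\Omega$ at which $DS(\psi_u(x))$ is onto form an open set of full measure. There (R1) holds because $\varpi>0$. Conditions (R2) and (R3) are trivial. □

### 3.3 Application to lattice points

The next statement is Sinai's conjecture, in the form given in [8], for almost every smooth curve. Only the restriction of $u$ to the unit circle matters.

**Corollary 3.8** *For almost every $u\in C^\infty(\mathbb R^2,\mathbb R)$, the domain $D$ bounded by the curve $|x|\,e^{u(x/|x|)}=1$ has the following property. Let $0<a_1<a_2$ and $c_1<c_2$, and let $R$ be uniform on $[a_1A,a_2A]$. As $A\to\infty$, the number of points of $\mathbb Z^2$ in $(R+c_2/R)D\setminus(R+c_1/R)D$ converges in law to a Poisson variable with mean $2(c_2-c_1)\operatorname{area}(D)$.*

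**Proof** Take $\Omega=\mathbb R^2\setminus\{0\}$, $x^i=Hi$, $\phi_1(x)=x/|x|$ and $\mathcal F(x,y)=|x|e^y$. Every compact subset of $\Omega$ is regular.

Put $n=\lfloor A\rfloor$ and $s=R/n$. The density of $s$ converges in $L^1$ to the uniform density on $[a_1,a_2]$. Since $\varepsilon=n^{-2}$, the number of lattice points is $\mathcal N_{n,s}(\Omega\times(c_1/s,c_2/s])$, and only a fixed compact subset of $\Omega$ contributes. Apply Proposition 3.3, and note that $\sigma_s(\Omega)=2s\operatorname{area}(D)$. □

## 4 Particle approximation

### 4.1 Definition of the approximation

Let $a^i=\mu_0(B^i)$. Then $Na^i=p_0(x^i)+o(1)$ uniformly in $i\in I$. The particle approximation of [4], written at time $0$, is the probability measure

$$\mu_0^{k,H}\ \propto\ \sum_{i\in I}a^i\exp\Big\{-\frac{|z-F(x^i)|^2}{2r}\Big\}\,\delta_{x^i}.$$

The maximum likelihood estimator $\widehat X_0^H$ is a point $x^i$, $i\in I$, that minimizes $|z-F(x^i)|$.

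### 4.2 Convergence and consistency

We first describe the limits. Given $X_0$, with $s=S(X_0)$, let $Y_1,Y_2,\dots$ be independent with law $\sigma_s/\sigma_s(K)$. Let $\Gamma_1<\Gamma_2<\cdots$ be an independent Poisson process of rate $1$ on $(0,\infty)$. With $\omega_q$ the volume of the unit ball of $\mathbb R^q$, put

$$c(s)=\frac{\omega_q\,\sigma_s(K)}{\det(DG(s)^*DG(s))^{1/2}}.$$

Define random probability measures by $\Lambda_0=\delta_{Y_1}$ and

$$\Lambda_\tau\ \propto\ \sum_{j\ge1}p_0(Y_j)\exp\Big\{-\frac12\Big(\frac{\Gamma_j}{\tau\,c(s)}\Big)^{2/q}\Big\}\,\delta_{Y_j},\qquad0<\tau<\infty.\tag{14}$$

**Theorem 4.1** *Suppose that Hypothesis 2.1 holds and that $S$ has the Poisson property, as in either case of Theorem 3.2. Let $r=r_n>0$ be any sequence, and put $\tau_n=Nr_n^{q/2}$.*

*(i) $E\,d_W(\mu_0^k,\mu_0^{k,H})\to0$ if and only if $\tau_n\to\infty$.*

*(ii) If $\tau_n\to\tau\in[0,\infty)$, then $(X_0,\widehat X_0^H,\mu_0^{k,H})$ converges in law to $(X_0,Y_1,\Lambda_\tau)$.*

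For $\varphi\in C(K)$, write

$$\nu_n^\varphi=\frac1N\sum_{i\in I}\varphi(x^i)\,\delta_{S(x^i)},\qquad\nu^\varphi(s)=\sigma_s(\varphi).$$

**Lemma 4.2** *If $S$ has the Poisson property, then for every $A\ge1$,*

$$\limsup_{n\to\infty}\|\nu_n^\varphi*\kappa_{A\varepsilon}-\nu^\varphi\|_{L^1}\le C_\varphi A^{-q/2}.$$

**Proof** We may take $\varphi\ge0$. We have $(\nu_n^\varphi*\kappa_{A\varepsilon})(s)=\mathcal N_{n,s}(\varphi\otimes\kappa_A)$. Let $s$ be uniform on a ball containing a neighbourhood of $S(K)$. For large $n$, the function vanishes outside this ball.

These nonnegative variables converge in law, jointly with $s$, to $\Pi(\varphi\otimes\kappa_A)$. By (6) and (2), their means converge to the mean of the limit. So they are uniformly integrable.

Given $s$, the limit has mean $\sigma_s(\varphi)$ and variance $A^{-q}\|\kappa\|_{L^2}^2\,\sigma_s(\varphi^2)$. Approximate $\nu^\varphi$ in $L^1$ by continuous functions to pass to the limit, and apply the Cauchy–Schwarz inequality. □

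**Proof of Theorem 4.1** *The case $\tau_n\to\infty$.* Let $\gamma_r$ be the density of $\sqrt r\,v$. For $\varphi\in C(K)$, put

$$Z_\varphi(z)=\int\varphi(x)\gamma_r(z-F(x))\,\mu_0(dx),\qquad Z^H_\varphi(z)=\sum_ia^i\varphi(x^i)\gamma_r(z-F(x^i)).$$

The observation $z$ has density $Z_1$. The decomposition (26) of [4] therefore gives

$$E\,|\mu_0^k(\varphi)-\mu_0^{k,H}(\varphi)|\le\|Z_\varphi-Z_\varphi^H\|_{L^1}+\|\varphi\|_\infty\|Z_1-Z_1^H\|_{L^1}.$$

The operator $\mathcal O\nu=\int\gamma_r(\cdot-G(s))\,\nu(ds)$ is a contraction from finite measures to $L^1$. We have $Z_\varphi=\mathcal O\nu^{\varphi p_0}$, and $Z_\varphi^H=\mathcal O\nu_n^{\varphi p_0}+o(1)$ in $L^1$. Moreover $\|\mathcal O\delta_s-\mathcal O\delta_{s'}\|_{L^1}\le C|s-s'|/\sqrt r$. Hence

$$\|Z_\varphi-Z_\varphi^H\|_{L^1}\le\frac{CA\varepsilon}{\sqrt r}+\|\nu_n^{\varphi p_0}*\kappa_{A\varepsilon}-\nu^{\varphi p_0}\|_{L^1}+o(1).$$

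Here $\varepsilon/\sqrt r=\tau_n^{-1/q}\to0$. Apply Lemma 4.2 and let $A\to\infty$. The 1-Lipschitz functions on $K$ that vanish at $0$ form a compact set, so convergence in $d_W$ follows.

*The case $\tau_n\to\tau<\infty$.* Let $s=S(X_0)$. Taking $w(s)=\sigma_s(\varphi p_0)$ in (5) shows that $(X_0,v,\mathcal N_{n,s})$ converges in law to $(X_0,v,\Pi)$. Given $(X_0,v)$, the process $\Pi$ is Poisson with intensity $\sigma_s(dx)\,dt$.

Put $t^i=(S(x^i)-s)/\varepsilon$ and $\ell_n=\sqrt r/\varepsilon$, so that $\ell_n\to\ell=\tau^{1/q}$. Define

$$D_i=\frac{|F(x^i)-z|}\varepsilon=\Big|\frac{G(s+\varepsilon t^i)-G(s)}\varepsilon-\ell_nv\Big|.$$

The particle weights are proportional to $Na^i\exp(-D_i^2/2\ell_n^2)$. For bounded $t^i$ and $v$, we have $D_i=|DG(s)t^i-\ell v|+o(1)$ uniformly. For all $i$, we have $D_i\ge|t^i|/C-\ell_n|v|$.

By (6), for every $a>0$,

$$\int\sum_i e^{-a|t^i|^2}\,\mathbf 1_{\{|t^i|>A\}}\,ds=\int_{|t|>A}e^{-a|t|^2}dt.$$

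Since $s$ has a fixed density, it follows that

$$\sum_{|t^i|>A}e^{-aD_i^2}\longrightarrow0\quad\text{in probability as }A\to\infty,\text{ uniformly in }n.\tag{15}$$

Write $\ell v=DG(s)t_*+v^\perp$, with $v^\perp$ orthogonal to the range of $DG(s)$. Then

$$|DG(s)t-\ell v|^2=|DG(s)(t-t_*)|^2+|v^\perp|^2.$$

Order the points of $\Pi$ by the values $R_1<R_2<\cdots$ of $|DG(s)(t-t_*)|$. The mean number of values below $R$ is $c(s)R^q$. So $\Gamma_j=c(s)R_j^q$ is a Poisson process of rate $1$. The corresponding positions $Y_j$ are independent of it, and independent with law $\sigma_s/\sigma_s(K)$.

The limiting minimizer is unique, so $\widehat X_0^H$ converges to $Y_1$. If $\tau>0$, the continuous mapping theorem and (15) give limiting weights proportional to $p_0(Y_j)e^{-R_j^2/2\ell^2}$. This is (14).

If $\tau=0$, let $D_{(1)}\le D_{(2)}$ be the two smallest $D_i$, and put $\beta_n=1/2\ell_n^2\to\infty$. The total weight of the other particles, relative to that of $\widehat X_0^H$, is at most

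$$C\,e^{-(\beta_n-1)(D_{(2)}^2-D_{(1)}^2)}\ e^{D_{(1)}^2}\sum_ie^{-D_i^2}.$$

The gap $D_{(2)}^2-D_{(1)}^2$ converges in law to a positive variable, and the last two factors are tight. So this bound tends to zero in probability. This proves (ii).

*Necessity in (i).* If $\tau_n$ does not tend to infinity, take a subsequence with $\tau_n\to\tau<\infty$. Along it, $r_n\to0$. Proposition 2.2 and (ii) show that the error tends to $E\,d_W(\pi_{S(X_0)},\Lambda_\tau)$. Here the measurable dependence on $X_0$ is handled by Lusin's theorem, since the law of $X_0$ is fixed. The limit is positive, because $\Lambda_\tau$ is atomic and $\pi_s$ has no atoms. □

Part (ii) gives the law of the inconsistent estimator in [4, Section 3.3]. Given $X_0$, the law of $Y_1$ does not involve $p_0$. When $p_0$ is uniform, $X_0$ and $Y_1$ are conditionally independent draws from $\pi_s$. The mean square error of $\widehat X_0^H$ then tends to exactly twice the limiting Bayes risk.

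## 5 Cell approximation

In this section the sensor is scalar, and $S=F$. The cell approximation $\bar\mu_0^{k,H}$ gives to $B^i$ a mass proportional to

$$a^i\prod_{l=1}^k\ \sup_{x\in B^i}\exp\Big\{-\frac{|z_l-F_l(x)|^2}{2r}\Big\}.$$

This is the recursion (7)–(8) of [4], started from the weights $a^i$ and carried back to time $0$. The way mass is spread inside a cell changes $d_W$ by only $O(H)$.

With $|\cdot|_1$ the $\ell^1$ norm, define

$$V_\vartheta(x)=\prod_{l=1}^k\Big((1-\vartheta)\sqrt{2\pi}+\vartheta\,|\nabla F_l(x)|_1\Big),\qquad0\le\vartheta\le1.$$

**Theorem 5.1** *Suppose that $d=1$ and $k<m$, and that $\Phi_1(x),\dots,\Phi_k(x)$ are distinct for Lebesgue almost every $x\in K$. For almost every $h$, the following holds for every positive sequence $r_n\to0$.*

*(i) If $H/(H+\sqrt r)\to\vartheta$, then $\bar\mu_0^{k,H}$ converges in probability to $V_\vartheta\,\pi_s/\pi_s(V_\vartheta)$, where $s=F(X_0)$.*

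*(ii) $E\,d_W(\mu_0^k,\bar\mu_0^{k,H})\to0$ if and only if $H^2/r\to0$.*

This is compatible with the consistency property of [4], which concerns a fixed mesh. The limit in (i) is carried by the right set, but for $\vartheta>0$ its weights are wrong with positive probability.

**Lemma 5.2** *Suppose that $S$ has the Poisson property, that $\beta\to0$, and that $\beta/\varepsilon\to\infty$. Let $x\mapsto g_x$ be continuous from $K$ to $L^1(\mathbb R^q)$, and suppose that $\max_i\|g_{n,i}-g_{x^i}\|_{L^1}\to0$. Then, in $L^1(ds)$,*

$$\frac1{N\beta^q}\sum_{i\in I}g_{n,i}\Big(\frac{s-S(x^i)}\beta\Big)\longrightarrow\iint g_x(t)\,dt\,\sigma_s(dx).$$

**Proof** The $L^1$ norms of the two sides are at most $\max_i\|g_{n,i}\|_{L^1}$ and $\max_x\|g_x\|_{L^1}$. By a partition of unity on $K$, we may therefore assume that $g_x=\varphi(x)g$ and $g_{n,i}=g_{x^i}$. The left side is then $\nu_n^\varphi*g^\beta$, with $g^\beta=\beta^{-q}g(\cdot/\beta)$.

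For fixed $A$, we have $\|g^\beta-g^\beta*\kappa_{A\varepsilon}\|_{L^1}\to0$. Lemma 4.2, followed by $A\to\infty$, gives $\|\nu_n^\varphi*g^\beta-\nu^\varphi*g^\beta\|_{L^1}\to0$. Finally, $\nu^\varphi*g^\beta\to\nu^\varphi\int g$ in $L^1$. □

**Lemma 5.3** *Under the assumptions of Theorem 5.1, almost every $h$ has the following property. For every $\vartheta\in(0,1]$, there is an interior point of $K$ at which $DF$ is onto and near which $V_\vartheta$ is smooth, with a nonzero derivative along $\ker DF$.*

**Proof** Fix interior points $x,x'$ such that the $2k$ points $\Phi_l(x),\Phi_l(x')$ are distinct. By Lemma 2.5 (i), the 2-jets of $h=u_0+U$ at these points have a joint density. Condition on the 1-jets. Almost surely, at both $x$ and $x'$, the matrix $DF$ is onto and has no zero entry.

Choose a nonzero $\xi\in\ker DF(x)$, and let $c_l$ be the derivative of $|\nabla F_l|_1$ at $x$ along $\xi$. Thus

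$$c_l=D^2F_l(x)\big(\operatorname{sgn}\nabla F_l(x),\,\xi\big).$$

This is a nonconstant affine function of $D^2h(\Phi_l(x))$. Define $c_l'$ in the same way at $x'$. The $2k$ numbers $c_l,c_l'$ have a joint conditional density.

With $\lambda=\sqrt{2\pi}\,(1-\vartheta)/\vartheta\ge0$,

$$\partial_\xi\log V_\vartheta(x)=\sum_l\frac{c_l}{\lambda+|\nabla F_l(x)|_1}.$$

Almost surely $\sum c_l\ne0$, so this rational function of $\lambda$ has finitely many zeros. Conditionally on the $c_l$, the corresponding sum at $x'$ almost surely vanishes at none of them. □

**Proof of Theorem 5.1** The cell approximation does not depend on the points $x^i$, so we take the centres of the cells. Let $h$ satisfy the conclusions of Theorem 3.2 (a) for this grid, and of Lemma 5.3.

(i) Put $\beta=H+\sqrt r$, so that $\beta\to0$ and $\beta/\varepsilon\to\infty$. Consider the intervals

$$\mathcal J_{l,i}=\beta^{-1}\big(F_l(B^i)-F_l(x^i)\big).$$

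Their endpoints are $\pm\frac\vartheta2|\nabla F_l(x^i)|_1+o(1)$, uniformly in $i$. For $\varphi\in C(K)$, set

$$g_{n,i}(t)=Na^i\varphi(x^i)\prod_l\exp\Big\{-\frac{\operatorname{dist}(t_l,\mathcal J_{l,i})^2}{2r/\beta^2}\Big\}.$$

Each factor depends continuously, in $L^1(\mathbb R)$, on the endpoints and on the width $\sqrt r/\beta\to1-\vartheta$. At width $0$ it is the indicator of the interval. Its integral is the length of the interval plus $\sqrt{2\pi}$ times the width.

Lemma 5.2 therefore applies. Its left side, which we call $A_n^\varphi(s)$, converges in $L^1$ to $A^\varphi(s)=\sigma_s(\varphi\,p_0V_\vartheta)$. By construction,

$$\bar\mu_0^{k,H}(\varphi)=A_n^\varphi(z)/A_n^1(z)+o(1).$$

Now $z\to s=F(X_0)$, and the density $w_0*\gamma_r$ of $z$ tends to $w_0$ in $L^1$. Hence $A_n^\varphi(z)-A^\varphi(z)\to0$ in probability. By Lusin's theorem, $A^\varphi(z)\to A^\varphi(s)$ in probability. Since $V_\vartheta>0$ almost everywhere, $A^1(s)>0$ almost surely. This proves (i).

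(ii) If $H^2/r\to0$, then $\vartheta=0$ and $V_0$ is constant. The error tends to zero by (i) and Proposition 2.2.

Otherwise some subsequence has $\vartheta>0$. By Lemma 5.3 and the implicit function theorem, there is an open set of values of $s$, of positive probability, for which $V_\vartheta$ is not $\pi_s$-almost surely constant. For these $s$, the limit in (i) differs from $\pi_s$. So the error has a positive limit along the subsequence. □
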